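# Splitting and enumerating balanced clusters in weight matrices and tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** A cluster in a weight array is *balanced* if each of its slices has average weight at least a given threshold. In an unweighted graph, these clusters are the degree-based quasi-cliques. Georgii, Tsuda and Schölkopf listed the clusters of high overall average with polynomial delay, and observed that their method fails for balance: a balanced cluster may lose the property whichever instance is removed. We show that in a matrix or undirected graph with arbitrary rational weights, every balanced cluster splits into two parts, each of which is a balanced cluster or a single instance. Hence all $N$ balanced clusters on $|V|$ instances, maximal or not, can be listed with $O((N+|V|)^2|V|)$ arithmetic operations. For weighted inputs the exponent 2 is optimal, unless satisfiability of CNF formulas of unbounded width can be decided exponentially faster than by exhaustive search. For weighted arrays with three or more dimensions, there is no output-polynomial algorithm unless P = NP. For tensors without symmetry constraints, incremental polynomial time is nevertheless possible if the number of dimensions and the resolution of the weights and threshold are fixed. From three dimensions on, the degree of that polynomial must depend on the resolution unless FPT = W[1].

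**Keywords** Quasi-clique · Bicluster · Tensor · Output-sensitive enumeration · Incremental polynomial time

## 1 Introduction

Dense blocks are among the basic patterns sought in association data. Suppose that an array records how well each product sold in each region and week. A block with a high average suggests a group of products that did well together. The average can mislead, however: a large block can absorb a product that never sold at all. An analyst usually wants *every* product, region and week of the block to have a high average within it. Such a block is called balanced. For a graph, the same requirement says that every node of a set is adjacent to at least a given fraction of the others. This is the usual degree-based definition of a quasi-clique.

Georgii, Tsuda and Schölkopf (2011) gave a polynomial-delay algorithm for the blocks of high overall average in a tensor. It rests on a reduction map, which removes one instance without lowering the average. In their Sect. 5.2 they introduce balanced clusters and show that no such map exists for them. Their example is

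| | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $a_1$ | 0 | 1 | 1 |
| $a_2$ | 1 | 0 | 1 |
| $a_3$ | 1 | 1 | 0 |

It is balanced at threshold $2/3$, and deleting any row or column destroys the balance. They therefore obtain balanced clusters by filtering the dense ones, so the running time is governed by clusters that may be discarded.

Our starting point is that this example falls apart into two balanced clusters, $(\{a_1\},\{b_2,b_3\})$ and $(\{a_2,a_3\},\{b_1\})$. A balanced cluster need not have one parent, but in two-way data it always has a pair of parents. We prove the following results.

1. In weighted matrices and undirected graphs, balanced clusters split in two (Theorem 1). They can therefore be listed in time quadratic in their number, at every threshold (Theorem 2). To our knowledge, this is the first output-polynomial algorithm for listing all degree-based quasi-cliques, even in unweighted graphs.
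2. For weighted inputs, a smaller exponent would give exponentially faster algorithms for CNF satisfiability. For weighted graphs it would also speed up the search for hypercliques (Theorem 3). Polynomial delay would have the same consequences.
3. Binary tensors without symmetry constraints admit incremental polynomial enumeration for every fixed order and fixed positive threshold. So do such tensors with weights and threshold on a fixed grid (Theorem 4).
4. With unrestricted weights, splitting fails already for three-way tensors, and there is no output-polynomial algorithm unless P = NP (Theorem 5).

After a survey of earlier work in Sect. 2, we fix the problem in Sect. 3. Section 4 treats two-way data, and Sect. 5 adds ranking and constraints. Higher orders follow in Sect. 6 and open questions in Sect. 7. The longer proofs are in the appendices.

## 2 Related work

Uno (2010) used reverse search (Avis and Fukuda 1996) to list the node sets of high edge density with polynomial delay. Georgii et al. (2011) extended this to weight tensors. Both results concern the overall average.

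Degree-based quasi-cliques go back to Matsuda et al. (1999). They are mined by branch and bound (Pei et al. 2005; Zeng et al. 2006; Liu and Wong 2008; Guo et al. 2020). These methods typically generate a family of quasi-cliques containing all large maximal ones and then filter it. Yu and Long (2023) improved the worst-case bound for this task from $O^*(2^{|V|})$ to an exponential with a smaller, parameter-dependent base. None of these bounds is polynomial in the number of quasi-cliques. Testing maximality is NP-hard (Sanei-Mehri et al. 2018). For $n$-ary relations, Cerf et al. (2013) bound the absolute amount of noise in each slice. That condition passes to subclusters, whereas balance does not.

In extremal graph theory, quasi-cliques appear as *full subgraphs* (Erdős et al. 1988). The closest structural results are those of Falgas-Ravry et al. (2018). They optimize over bipartitions with prescribed part sizes to find a large full subgraph. We need both parts to be balanced, and we leave their sizes free. Stiebitz (1996) splits graphs under absolute degree bounds. Bazgan et al. (2020) show that a related split, with node-dependent proportional bounds, need not exist. The exchange argument in Theorem 1 is classical. It is, for example, the potential argument for symmetric hedonic games of Bogomolnaia and Jackson (2002). What we add is its application to the weights shifted by the threshold, and the consequence for enumeration.

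Closing a family under a binary operation is a standard route to incremental polynomial time (see Mary and Strozecki 2019). Our lower bounds use the time-out argument of Lawler et al. (1980) and the division of the variables into two halves of Williams (2005). Conditional separations of polynomial delay from incremental polynomial time were given by Capelli and Strozecki (2019) and, for minimal transversals, by Mary (2026). They assume the Exponential Time Hypothesis or its strong form for bounded clause width. A refutation of that hypothesis has since been announced (OpenAI 2026), and we assume neither form. We reduce instead from CNF formulas of unbounded width and from the hyperclique problem (Lincoln et al. 2018).

## 3 Balanced clusters

### 3.1 Problem definition

Let $V_1,\dots,V_n$ be disjoint sets of *instances* with union $V$, where $n\ge2$. An *$n$-way array* assigns a rational weight to each entry of $V_1\times\dots\times V_n$. A *cluster* is a set $U\subseteq V$ for which every $U_i=U\cap V_i$ is non-empty. Its entries are those of $U_1\times\dots\times U_n$. A two-way array is a *matrix*, and we call its rows and columns *lines*.

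A *symmetric $n$-way array* has one entry for each $n$-element subset of $V$. Its clusters are the sets $U$ with $|U|\ge n$, and the entries of $U$ are its $n$-element subsets. For $n=2$ this is a *weighted graph*. Arrays are not symmetric unless we say so.

In both settings, the *$v$-slice* of $U$ consists of the entries of $U$ that involve $v\in U$. It is never empty.

**Definition 1** (Balance; Georgii et al. 2011) Let $\beta(U)$ be the smallest average weight of a slice of $U$. Given a rational threshold $\theta$, the cluster $U$ is *balanced* if $\beta(U)\ge\theta$.

The task is to list every balanced cluster once. Their number is denoted by $N$. In a graph with weights 0 and 1, balance means that $U$ induces minimum degree at least $\theta(|U|-1)$.

An input has *resolution $q$* if $\theta>0$ and if $\theta$ and all weights lie in $\{0,1/q,\dots,1\}$.

### 3.2 Surplus representation

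The *excess* of an entry is its weight minus $\theta$. The *surplus* of $v$ in $U$ is the total excess of the $v$-slice. Thus $U$ is balanced exactly when all its members have non-negative surplus.

After scaling, the excesses are integers. Conversely, integers $m$ with $|m|\le M$ are proportional to the excesses of the weights $1/2+m/(2M)$ at $\theta=1/2$, an input of resolution $2M$. In all constructions we therefore specify integer excesses directly.

**Lemma 1** Fix $n$. Every $n$-way array can be converted in polynomial time into a symmetric $n$-way array on $V$ with the same balanced clusters.

*Proof* Let $C=|V|^n$. An $n$-set that is an original entry of integer excess $m$ receives excess $(C^2+1)m+C$. Every other $n$-set receives $-1$. A set missing some $V_i$ then has only negative entries. If $U$ meets every $V_i$, each slice has at most $C$ entries, at least one of them original. An old surplus $e\ge0$ becomes at least $C-C=0$. An old surplus $e\le-1$ becomes at most $-(C^2+1)+C^2<0$. ∎

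### 3.3 Complexity measures

We use the notions of Johnson et al. (1988). An algorithm is *output-polynomial* if its total time is polynomial in the input length and $N$. It runs in *incremental polynomial time* if, for every $t$, it produces $t$ solutions or finishes within time polynomial in the input length and $t$. It has *polynomial delay* if the time before, between and after outputs is polynomial in the input length alone. Our upper bounds count arithmetic operations on numbers of polynomial length.

## 4 Two-way balanced cluster enumeration

### 4.1 Splitting

Call a set a *piece* if it is a balanced cluster or a single instance. Let $m_{uv}$ be the excess of the entry joining $u$ and $v$, with $m_{uv}=0$ if there is no such entry. For $T\subseteq V$ put
$$d_T(v)=\sum_{u\in T\setminus\{v\}}m_{uv}.$$
The surplus of $v$ in $U$ is $d_U(v)$.

**Theorem 1** (Splitting) In a weighted graph or matrix, at any threshold, every balanced cluster is the disjoint union of two pieces.

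*Proof* By Lemma 1 it suffices to treat graphs. Let $U$ be balanced. Among its partitions into two non-empty sets $A$ and $B$, choose one minimizing the signed cut
$$\sum_{a\in A,\;b\in B}m_{ab}.$$
If $|A|=1$, then $A$ is a piece. Otherwise let $v\in A$. Moving $v$ to $B$ leaves both parts non-empty and changes the cut by $d_A(v)-d_B(v)$. Minimality gives $d_A(v)\ge d_B(v)$, so
$$2d_A(v)\ge d_A(v)+d_B(v)=d_U(v)\ge0.$$
Hence $A$ is balanced. The same argument applies to $B$. ∎

### 4.2 Enumeration algorithm

Finding a minimum signed cut is NP-hard, but the algorithm never has to find one. It joins pieces that it already knows.

**Algorithm 1** Balanced cluster enumeration

```
1: P ← list of all single instances
2: Q ← queue of all balanced clusters of cardinality 2; mark them as seen
3: while Q is not empty do
4:     remove a cluster U from Q and output it
5:     for each T in P disjoint from U do
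6:         if U ∪ T is balanced and not yet seen then
7:             mark U ∪ T as seen and insert it into Q
8:     append U to P
```

### 4.3 Complexity

**Theorem 2** For every weighted graph or matrix and every threshold, Algorithm 1 lists each balanced cluster exactly once. The first $t$ outputs take $O((t+|V|)^2|V|)$ operations. The whole run takes $O((N+|V|)^2|V|)$ operations and stores $O((N+|V|)|V|)$ numbers.

*Proof* Only balanced clusters enter $Q$, each at most once. We show by induction on cardinality that all of them do. Cardinality 2 is covered by line 2. A larger balanced cluster is a disjoint union of two smaller pieces, at least one of which is a cluster. By induction, each of the two is in $P$ from the start or passes through $Q$. When the last of them leaves $Q$, the other is in $P$, and their union is tested.

Store each piece $T$ with its incidence vector and the vector $(d_T(v))_{v\in V}$. For disjoint sets we have $d_{U\cup T}=d_U+d_T$. Testing disjointness and balance therefore costs $O(|V|)$, as does a lookup or insertion in a trie of the clusters seen. Initialization costs $O(|V|^3)$, and the $t$th iteration examines fewer than $t+|V|$ pieces. Summing gives the bounds. ∎

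### 4.4 Lower bounds

It is natural to ask whether trying all pairs can be avoided. For weighted data, this would have strong consequences.

**Theorem 3** Let $0<\varepsilon\le1$ and $\theta=1/2$.

1. Suppose that the balanced clusters of weighted matrices, or those of weighted graphs, can be listed in time $(N+1)^{2-\varepsilon}$ times a polynomial in the input length. Then satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses of arbitrary width can be decided in time $2^{(1-\varepsilon/2)\nu}(\nu+\mu)^{O(1)}$.
2. Suppose that the balanced clusters of weighted graphs of resolution $q$ can be listed in time $f(q)(N+1)^{2-\varepsilon}|V|^c$, for some function $f$ and constant $c\ge0$. Then for every fixed $k\ge2$, a clique on $2k$ vertices in a 3-uniform hypergraph with $p$ vertices can be detected in time $O(p^{(2-\varepsilon)k+2c+4})$.

The proof is in Appendix B. Exhaustive search for the two problems takes about $2^\nu$ and $p^{2k}$ steps, and we know of no algorithm achieving either conclusion. Polynomial delay would give $\varepsilon=1$ in part 1, and so would decide satisfiability in about $2^{\nu/2}$ steps. Part 2 shows that the obstacle does not depend on weights with many digits.

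Part 1 and the hardness result of Sect. 6 share one building block, a large balanced matrix with very few balanced subclusters.

**Lemma 2** (Ladder) For every $\ell\ge2$ one can construct, in time polynomial in $\ell$, an integer excess matrix $L$ with entries of absolute value $2^{O(\ell\log\ell)}$ and lines $v_1,\dots,v_\ell$, the odd ones columns and the even ones rows, such that

1. every line of $L$ sums to zero;
2. every balanced cluster of $L$ is an *interval* $\{v_s,v_{s+1},\dots,v_t\}$.

The proof is in Appendix A.

## 5 Extensions

This section concerns weighted graphs and matrices.

### 5.1 Cluster ranking

A suitable threshold is seldom known in advance. Splitting allows us to do without one.

**Corollary 1** The clusters can be listed in order of non-increasing $\beta$, with $O((t+|V|)^2|V|)$ operations for the first $t$.

*Proof* Drop the balance tests from lines 2 and 6. Make $Q$ a priority queue that prefers larger $\beta$ and, among equal values, smaller cardinality. Just before an execution of line 4, let $U$ have the highest priority among all clusters not yet output. If $|U|=2$, it is in $Q$. Otherwise apply Theorem 1 with $\theta=\beta(U)$. Each of the two pieces is a single instance or has strictly higher priority than $U$. Both are thus in $P$, so $U$ is in $Q$. The queue has at most $2^{|V|}$ members, so a heap operation takes $O(|V|)$ comparisons. ∎

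### 5.2 Size constraints and maximal clusters

Consider a polynomial-time constraint inherited by subclusters, such as a maximum number of rows or a list of incompatible instances. If a cluster satisfies it, so do the clusters among its two pieces. We may therefore test it in lines 2 and 6, and $N$ then counts only the admissible balanced clusters.

The maximal balanced clusters can be extracted by pairwise comparison within the bound of Theorem 2. Here $N$ still counts the non-maximal ones.

### 5.3 Connected quasi-cliques

Quasi-cliques of unweighted graphs are often required to be connected. For $\theta\ge1/2$ this is automatic. For $0<\theta<1/2$, each component of a quasi-clique $U$ is a quasi-clique with more than $\theta|U|$ nodes. If $N_c$ quasi-cliques are connected, then $N\le(N_c+1)^{1/\theta}$. Filtering is therefore output-polynomial for every fixed $\theta>0$.

## 6 Higher-order arrays

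### 6.1 Bounded resolution

Suppose that $\theta$ and all weights are at most 1, and that no weight lies strictly between $\theta-\eta$ and $\theta$, where $\eta>0$. Call an entry *heavy* if its weight is at least $\theta$. If a fraction $\phi$ of a slice of a balanced cluster is heavy, then $\phi+(1-\phi)(\theta-\eta)\ge\theta$. Hence
$$\phi\ge\frac{\eta}{1-\theta+\eta}.\tag{1}$$
For binary arrays with $\theta>0$, we can take $\eta=\theta$, and the right-hand side equals $\theta$. At resolution $q$, we can take $\eta=1/q$, and it is at least $1/q$.

**Theorem 4** Fix $n\ge2$ and $0<\alpha\le1$. Consider $n$-way arrays without symmetry constraints for which the right-hand side of (1) is at least $\alpha$. Their balanced clusters can be listed in incremental polynomial time, with a polynomial of degree $O(n^2\alpha^{-1}\log(2n/\alpha))$.

The proof is in Appendix C. It uses *fibers*, the sets of entries obtained by fixing all coordinates but one. A fiber with many heavy entries supplies exponentially many solutions at once, and these pay for an exhaustive search over short descriptions of all the others.

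### 6.2 Arbitrary weights

Without a bound on the resolution, three dimensions suffice to hide a balanced cluster from all the smaller ones. We call the instances of the three dimensions rows, columns and *layers*.

In *Multicolored Clique*, we are given a graph whose $p$ vertices are divided into $k\ge2$ non-empty independent classes. The question is whether some clique meets every class. The problem is NP-complete, and it is W[1]-hard with parameter $k$ (Fellows et al. 2009).

**Lemma 3** From such a graph one can construct in polynomial time a three-way array with $k+1$ layers, threshold $1/2$ and resolution $2^{O(k\log k)}$, with the following properties.

1. At most $(2k+4)^2+10(k+p)$ balanced clusters have only one layer.
2. The balanced clusters with more than one layer contain all layers, and they are in bijection with the multicolored cliques.

The proof is in Appendix D. For a complete graph on $k$ vertices, the lemma gives a balanced cluster with $k+1$ layers whose proper balanced subclusters each have one layer. So Theorem 1 fails in three dimensions even if we allow any fixed number of overlapping pieces.

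**Theorem 5** Fix $n\ge3$ and $\theta=1/2$.

1. Unless P = NP, the balanced clusters of $n$-way arrays with rational weights in $[0,1]$ cannot be listed in output-polynomial time. The same holds for symmetric $n$-way arrays.
2. Unless FPT = W[1], the balanced clusters of $n$-way arrays of resolution $q$ cannot be listed in time $f(q)(|V|+N)^c$, for any computable function $f$ and constant $c$.

*Proof* For $n=3$, run the supposed algorithm on the array of Lemma 3. Allow it the time it may use on an input with at most $(2k+4)^2+10(k+p)$ solutions. If it does not finish, a multicolored clique exists. If it finishes, inspect the output for a cluster with two layers. This takes polynomial time in case 1 and fixed-parameter time in case 2.

For $n>3$, add dimensions with one instance each. The slice of a new instance is the whole cluster, whose excess is the sum of the row surpluses. So no new condition arises. The symmetric case follows from Lemma 1. ∎

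## 7 Discussion

Georgii et al. (2011) showed that the overall average can be handled in the same way in every dimension. The balance criterion behaves differently. With arbitrary weights, and assuming P ≠ NP, output-polynomial enumeration is possible in two dimensions and in no higher dimension. In two dimensions the missing reduction map is replaced by a pair of parents, and Theorem 3 gives evidence that the resulting quadratic cost is inherent.

Several questions remain open. Our lower bounds use weights, so polynomial delay is not excluded for quasi-cliques of unweighted graphs. Theorem 4 covers neither symmetric tensors nor binary tensors with a threshold tending to zero. Algorithm 1 stores its output, and we do not know whether polynomial space suffices. Finally, the results are worst-case guarantees in terms of all balanced clusters, which can far outnumber the maximal ones. We have not evaluated the algorithms experimentally.

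## Appendix A: Proof of Lemma 2

Let $\lambda=\ell+2$. For $j<i$ with $i-j$ odd, write $L_{ji}$ for the entry joining $v_j$ and $v_i$. If $i-j\ge3$, put $L_{ji}=-\lambda^{\ell-i}$. For $i=\ell,\ell-1,\dots,2$ in turn, choose $L_{i-1,i}$ so that line $v_i$ sums to zero. All rows and all columns other than $v_1$ then sum to zero, so $v_1$ does too.

Let $\tau_i=\sum_{h>i}|L_{ih}|$. We claim that for $i\ge2$,
$$\tau_i<\lambda^{\ell-i}\qquad\text{and}\qquad|L_{i-1,i}|\le\ell\lambda^{\ell-i}.$$
The first inequality implies the second, by the choice of $L_{i-1,i}$. The first holds for $i=\ell$, and downward induction gives
$$\tau_i\le\ell\lambda^{\ell-i-1}+\sum_{i+3\le h\le\ell}\lambda^{\ell-h}\le(\ell+1)\lambda^{\ell-i-1}<\lambda^{\ell-i}.$$
This also proves the bound on the entries.

Let $U$ be balanced, and divide its indices into maximal runs of consecutive integers. A line forming a run by itself would have only negative entries in $U$. So the first run contains a row and a column.

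Suppose that a second run begins at $v_i$. Every entry joining $v_i$ to an earlier member of $U$ equals $-\lambda^{\ell-i}$, and there is at least one. The surplus of $v_i$ is then at most $-\lambda^{\ell-i}+\tau_i<0$, a contradiction. ∎

## Appendix B: Proof of Theorem 3

### B.1 Satisfiability

By Lemma 1 it suffices to construct matrices. We may assume that $\nu$ is even and that no clause mentions a variable twice. Divide the variables into halves $X$ and $Y$, and identify an assignment with its set $S$ of true variables. Assignments with $S\subseteq X$ or $S\subseteq Y$ are tested directly. For the others we build one matrix for each pair $1\le g,h\le\nu/2$, the intended values of $|S\cap X|$ and $|S\cap Y|$.

Let $\chi_{jx}$ be $1$, $-1$ or $0$ according as $x$ occurs positively, negatively or not at all in clause $j$. Let $\nu_j$ be the number of negative literals of that clause. The clause is satisfied exactly when
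$$\sum_{x\in S}\chi_{jx}+\nu_j-1\ge0.\tag{2}$$

*Construction.* Take the ladder with $\ell=2\mu+5$. Name its end columns $b_X=v_1$ and $b_Y=v_\ell$, and its other columns $b_0,\dots,b_\mu$. Let $\Lambda=3\mu+\nu+3$. Add one row for each variable, and define an offset for each column, as follows.

| | $b_X$ | $b_Y$ | $b_0$ | $b_j$ for $j\ge1$ |
|---|---|---|---|---|
| row $x\in X$ | $\Lambda^3$ | $-\Lambda^2$ | $-1$ | $\chi_{jx}-2$ |
| row $y\in Y$ | $-1$ | $\Lambda$ | $-1$ | $\chi_{jy}-2$ |
| offset | $h-\Lambda^3g$ | $\Lambda^2g-\Lambda h$ | $0$ | $\nu_j-1+2(g+h)$ |

Let $D$ be $\nu$ plus the sum of the absolute offsets. Starting from the zero matrix on the ladder lines, form $E$ by adding the offsets to row $v_2$ and adding $D$ to every entry of column $b_0$. The ladder rows of our matrix are $KL+E$. Here the integer $K$ exceeds the sum of the absolute values of all entries of $E$ and of the variable rows.

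If a balanced cluster contains a ladder row, its ladder lines form a balanced cluster of $L$. Otherwise one of them would receive at most $-K$ from $KL$, which the other terms cannot offset. By Lemma 2, these lines form an interval.

*Mixed clusters.* Call a cluster *mixed* if it has rows from both $X$ and $Y$. Let $U$ be mixed and balanced. The only non-negative entry of an $X$-row is in $b_X$, and that of a $Y$-row is in $b_Y$. So $U$ contains both columns. Without a ladder row, $b_Y$ would have surplus at most $-\Lambda^2+\Lambda\nu/2<0$. Thus the ladder lines of $U$ form an interval containing both ends, which is the whole ladder.

Let $S$ be the set of variable rows of $U$, and put $g'=|S\cap X|$ and $h'=|S\cap Y|$. Since the lines of $L$ sum to zero, the surpluses of $b_X$ and $b_Y$ are
$$\Lambda^3(g'-g)-(h'-h)\qquad\text{and}\qquad\Lambda(h'-h)-\Lambda^2(g'-g).$$
The first forces $g'\ge g$, and the second then forces $h'\ge h$. The surplus of $b_j$, for $j\ge1$, is the left side of (2) minus $2(g'+h'-g-h)$. Hence $S$ satisfies every clause.

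Conversely, take the whole ladder together with a satisfying assignment having $g'=g$ and $h'=h$. The columns just considered have non-negative surplus. So do $b_0$ and the ladder rows, by the choice of $D$, and the variable rows, by the choice of $\Lambda$. This is a mixed balanced cluster.

*Counting.* An unmixed balanced cluster has at most $2^{\nu/2+1}$ possible sets of variable rows. If it has a ladder row, its ladder lines form an interval. If it has none, its columns lie in $\{b_X,b_Y\}$, since all others would have only negative entries. So there are at most $B=\ell^2\,2^{\nu/2+1}$ unmixed balanced clusters.

Run the supposed algorithm on each matrix for the time allowed for $B$ solutions. An overrun or a mixed output certifies satisfiability. If neither occurs for any $(g,h)$, and the direct tests fail, the formula is unsatisfiable. The total time is $2^{(1-\varepsilon/2)\nu}(\nu+\mu)^{O(1)}$. ∎

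### B.2 Hypercliques

Take $2k$ copies of the vertex set as classes. Three vertices from distinct classes form an edge if their originals do. We seek a clique with one vertex from each class.

Let $X$ consist of all pairs of vertices from two distinct classes among the first $k$. Define $Y$ likewise for the last $k$ classes. The *type* of a pair is its pair of classes, so each side has $r=\binom k2$ types.

Two pairs *clash* if their union contains two vertices of one class, or three vertices from distinct classes that do not form an edge. Distinct pairs of one type clash. Thus a clash-free set has at most $r$ members on each side. If it has $r$ on both sides, its union has one vertex in each class and is a clique. Indeed, two of any three of these vertices form a member, and the third lies in another member.

Build a graph on $X\cup Y\cup\{z_1,z_2,z_3\}$ with the following excesses, where $R=2r^2+r$. All other excesses are zero.

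| Nodes joined | Excess |
|---|---|
| two clashing pairs | $-(2r+2)$ |
| $x\in X$ and $y\in Y$ that do not clash | $-2$ |
| $z_1$ and $x\in X$; $z_2$ and $y\in Y$ | $2r$ |
| $z_1$ and $y\in Y$ | $1$ |
| $z_1$ and $z_2$ | $-R$ |
| $z_2$ and $z_3$ | $R$ |

The positive excesses at a node of $X\cup Y$ total at most $2r+1$, so balanced clusters are clash-free. Suppose that a balanced cluster $U$ meets both $X$ and $Y$. A member of $X$ forces $z_1\in U$. A member of $Y$ forces $z_2\in U$, since its surplus would otherwise be at most $-2+1$. The surplus of $z_1$ is then
$$2r|U\cap X|+|U\cap Y|-R.$$
This is non-negative only if both intersections have size $r$, so $U$ yields a clique. Conversely, the $2r$ pairs of a clique together with $z_1,z_2,z_3$ form a balanced cluster.

A clash-free subset of one side is determined by its types and by at most one vertex from each of $k$ classes. So at most $16\cdot2^r(p+1)^k$ balanced clusters miss $X$ or $Y$. The graph has $O(p^2)$ nodes, is built in time $O(p^4)$, and has a resolution depending only on $k$. The time-out argument of B.1 gives the claimed bound. ∎

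## Appendix C: Proof of Theorem 4

Let $\Delta$ be the largest number of heavy entries in a fiber. If $\Delta=0$, there are no balanced clusters. Otherwise, every non-empty set of heavy entries in one fiber is the entry set of a balanced cluster. We first output $2^\Delta-1$ such clusters with polynomial delay. It then suffices to generate a family containing all balanced clusters in time polynomial in $|V|$ and $2^\Delta$, test its members, and discard repetitions.

Put $\delta=\alpha/(2n)$ and $g=\lceil\alpha^{-1}\ln(1/\delta)\rceil$. Let $U$ be balanced, and fix a dimension $i$. A fiber in direction $i$ *covers* $v\in V_i$ if its entry at $v$ is heavy. By (1), each $v\in U_i$ is covered by at least a fraction $\alpha$ of the fibers whose fixed coordinates lie in $U$. By averaging, for every $R\subseteq U_i$, one of these fibers covers at least $\alpha|R|$ members of $R$.

Choose $g$ fibers greedily. They cover a set $U_i'\subseteq U_i$ with
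$$|U_i\setminus U_i'|\le(1-\alpha)^g|U_i|\le\delta|U_i|.$$
This non-empty set is described by $g$ fibers and a subset of the heavy entries of each. So $(U_1',\dots,U_n')$ belongs to a list of at most $(|V|^{n-1}2^\Delta)^{ng}$ tuples, which can be generated without knowing $U$.

Given such a tuple, put $F_i=\prod_{j\ne i}U_j'$, and view its elements as fibers in direction $i$. Let $H_i$ be the set of $v\in V_i$ covered by at least $\alpha|F_i|/2$ of them. These fibers contain at most $\Delta|F_i|$ heavy entries in total, so $|H_i|\le2\Delta/\alpha$.

For the tuple obtained from $U$, we have $U_i\subseteq H_i$. To see this, let $s=\prod_{j\ne i}|U_j|$. The slice of $v\in U_i$ has at least $\alpha s$ heavy entries. At most $n\delta s=\alpha s/2$ of its entries lie outside the fibers of $F_i$. So at least $\alpha s/2\ge\alpha|F_i|/2$ of those fibers cover $v$.

Trying all subsets of $H_1,\dots,H_n$ for every tuple therefore finds every balanced cluster. The number of candidates is at most
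$$(|V|^{n-1}2^\Delta)^{ng}\cdot2^{2n\Delta/\alpha},$$
a polynomial in $|V|$ and $2^\Delta$ of the stated degree. ∎

## Appendix D: Proof of Lemma 3

Let the classes be $Z_1,\dots,Z_k$. Put $\ell=2k+4$ and $\Lambda=\ell^4$. For $1\le i\le k$ put
$$t_i=\Lambda^{k+1-i},\qquad s_i=\Lambda^kt_i,\qquad e_i=2(i-1)t_i-1.$$
The layers are $0,1,\dots,k$. The rows and columns are the ladder lines $v_1,\dots,v_\ell$, together with a row $a_u$ and a column $b_u$ for each vertex $u$. The *ladder block* of a layer consists of the $\ell^2/4$ cells whose row and column are both ladder lines. Every excess not specified below is $-1$.

### D.1 Construction

*Vertex entries.* For $u\in Z_i$:

- the entry $(a_u,b_u,i)$ has excess $t_i$;
- the entry $(a_u,b_u,j)$ has excess $-2t_j$, for each $j>i$;
- the entry $(a_u,b_{u'},i)$ has excess $-2t_i$, for each $u'\ne u$ not adjacent to $u$.

*Ladder block of a layer $i\ge1$.* The two *positive cells* $(v_{2i+2},v_1)$ and $(v_\ell,v_{2i+1})$ have excess $\ell^2s_i$. The *penalty cell* is $(v_{2i+2},v_{2i+1})$. All remaining cells of the block have excess $-s_i$, and the penalty is chosen so that the block sums to $e_i$. It thus equals
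$$e_i-2\ell^2s_i+(\ell^2/4-3)s_i.$$
Since $|e_i|\le s_i$ and $\ell\ge8$, it lies between $-2\ell^2s_i$ and $-(\ell^2+1)s_i$.

A proper interval of the ladder contains at most one positive cell. If it contains one, it also contains the penalty cell. Consequently:

> (∗) In each layer $i\ge1$, the cells of a proper interval with at least two lines sum to at most $-s_i$.

Row $v_\ell$ of this block sums to $\sigma_i=(\ell^2-\ell/2+1)s_i>\Lambda$. The absolute values in the ladder blocks of layers $1,\dots,k$ total at most $5\ell^2\sum_is_i<\Lambda^{2k+1}$.

*Ladder block of layer 0.* Let $D=\Lambda^{2k+2}$ and $K=\Lambda D$. The block is $KL+E$, where $L$ is the matrix of Lemma 2. The matrix $E$ equals $D$ outside row $v_\ell$. In row $v_\ell$, it has one entry $\Lambda-\sum_i\sigma_i$ and is otherwise zero.

All excesses are integers of absolute value $2^{O(k\log k)}$, and the construction takes polynomial time.

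### D.2 Classification of the balanced clusters

Let $U$ be balanced. Let $T$ be its set of ladder lines and $J$ its set of layers other than 0.

For $u\in Z_i$, the only non-negative entry involving $a_u$ or $b_u$ is $(a_u,b_u,i)$. So if $U$ contains either line, it contains both, and $i\in J$. Let $S$ be the set of vertices represented in $U$ in this way. If $u\in S\cap Z_i$ had a non-neighbor in $S$, then $a_u$ would have surplus at most $t_i-2t_i<0$. Hence $S$ is a clique and has at most one vertex per class. In particular, outside its ladder block, layer $i\ge1$ has at most one positive entry in $U$, of excess $t_i$.

If $T$ is non-empty, it contains a row and a column, since otherwise its members would have only entries $-1$. There are three cases.

*Case 1: $T$ is empty.* If $S$ met classes $Z_h$ and $Z_i$ with $h<i$, layer $i$ would have surplus at most $t_i-2t_i<0$. So $S$ is a single vertex, and the only possible layer is that of its class. This gives at most $p$ clusters.

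*Case 2: $T$ is non-empty and layer 0 is absent.* Let $i=\min J$. A line of $T$ lies on at most one positive cell in each layer. If it lies on none in layer $i$, its surplus is at most
$$-s_i+\ell^2\sum_{j>i}s_j<0.$$
Hence $T\subseteq\{v_1,v_{2i+1},v_{2i+2},v_\ell\}$. These lines span no positive cell of another layer $j$, so such a layer would have surplus at most $-s_j+t_j<0$. Thus $J=\{i\}$, and $S$ is empty or a single vertex of $Z_i$. This gives at most $9(k+p)$ clusters, each with one layer.

*Case 3: $T$ is non-empty and layer 0 is present.* Apart from $KL$, a ladder line receives at most $\ell D+\Lambda^{2k+1}<K$. So $T$ is balanced in $L$ and is an interval. If $J$ is empty, so is $S$. This gives at most $\ell^2$ clusters, each with one layer.

Suppose now that some layer $i\ge1$ is present. If $T$ were a proper interval, (∗) would bound its surplus by $-s_i+t_i<0$. So $T$ is the whole ladder. Row $v_\ell$ then has surplus at most $\Lambda-\sum_{j\notin J}\sigma_j$, which forces $J=\{1,\dots,k\}$. If $S$ missed a class, let $Z_j$ be the first one missed. Layer $j$ would have surplus at most $e_j-2(j-1)t_j=-1$. Hence $S$ is a multicolored clique, and it determines $U$.

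### D.3 Every multicolored clique occurs

Given a multicolored clique $S$, take all layers, all ladder lines, and the lines $a_u,b_u$ for $u\in S$. This cluster has $(k+1)(2k+2)^2<\ell^3$ entries. The default entries therefore cost each instance less than $\ell^3$. The surpluses are bounded below as follows.

| Instance | Lower bound on the surplus |
|---|---|
| $a_u$ or $b_u$, for $u\in Z_i$ | $t_i-2\sum_{j>i}t_j-\ell^3$ |
| layer $i\ge1$ | $e_i+t_i-2(i-1)t_i-\ell^3=t_i-1-\ell^3$ |
| row $v_\ell$ | $\Lambda-\ell^3$ |
| any other ladder line, or layer 0 | $D-2\Lambda^{2k+1}-\ell^3$ |

All four bounds are positive, because $\Lambda=\ell^4$ and $\ell\ge8$. So the cluster is balanced. Together with D.2, this proves both assertions. ∎
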